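# GENERALIZED LINEAR REGRESSION UNDER PARTIAL NORMALITY

Claude

*Autonomous unpublished manuscript*

### Abstract

When a response and its regressors are jointly normal, all finite, distribution-based deviation measures give the classical regression coefficients. This paper determines what remains of that fact when only a prescribed set of linear combinations is assumed normal. The measures considered are finite, lower semicontinuous and distribution-based, on an atomless probability space. An exact criterion is obtained for such an assumption to guarantee the classical coefficients for all nonsingular covariance matrices. Normality of the individual variables suffices only for multiples of standard deviation. For a coherent measure, a set of combinations suffices only if it already forces joint normality. For standard normal marginals with any nonsingular correlation matrix, the closure of the set of possible coefficients is found explicitly. Finally, regression to the mean characterizes standard deviation up to scale: for every other measure, the largest slope between two standard normal variables lies strictly between 1 and 2. For median regression it is 1.715….

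**Keywords:** *deviation measures, generalized linear regression, normal marginals, regression to the mean, conditional value-at-risk, Cramér–Wold theorem.*

# 1 Introduction

If two random variables $X$ and $Y$ are each standard normal, the least squares slope of $Y$ on $X$ is their correlation. It lies in $[-1,1]$ however the variables are coupled, so the prediction is never farther from the mean than the predictor. This is the regression to the mean that gave the subject its name.

Rockafellar, Uryasev and Zabarankin [12] replaced standard deviation $\sigma$ by a general deviation measure $\mathcal D$. With regressors $X=(X_1,\dots,X_n)$, the coefficients are then found from the problem

$$(\mathcal P)\qquad \text{minimize } \mathcal D(Y-c\cdot X)\ \text{ over } c\in\mathbb R^n,$$

and the intercept is set by matching expectations. Later developments are surveyed in [8]. Theorem 6 of [12] says that, for normal variables, every finite, distribution-based $\mathcal D$ returns the classical coefficients. Normality must be understood there as joint normality, since the proof uses it for every residual.

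How much of that hypothesis is needed? Continuous variables can be made normal one at a time by transformation, and selected combinations can be tested, but neither procedure secures joint normality. We therefore assume normality only for the combinations in a given set $\Theta$.

The answer depends on $\Theta$ through a single number, the least degree $m$ of a homogeneous polynomial vanishing on it. The classical coefficients are guaranteed, for all nonsingular covariance matrices, exactly when $\mathcal D$ is constant on the laws having the first $\max\{2,m-1\}$ standard normal moments (Theorem 1). For $m\le4$ this leaves only the multiples of $\sigma$, and for finite $m$ it excludes every coherent measure. For conditional value-at-risk (CVaR) at a fixed level and $5\le m<\infty$, the worst discrepancy is of exact order $m^{-1/2}$ residual standard deviations (Theorem 2).

How far can the coefficients move when the measure is free to vary? If each variable is standard normal, subadditivity gives

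$$|c_j|\le 2+\sum_{l\ne j}|c_l|\qquad\text{for } j=1,\dots,n. \tag{1}$$

Up to closure, nothing else restricts them, whatever nonsingular correlation matrix is prescribed (Theorems 3 and 4). Moreover, every measure in our class other than a multiple of $\sigma$ yields a slope greater than 1 for some pair of standard normal variables (Theorem 5).

Several earlier results are close to these. It is well known that the argument of [12, Theorem 6] extends to elliptical laws, and that marginals and correlations do not determine risk; see [5]. Hamedani and Tata [9] and Cuesta-Albertos, Fraiman and Ransford [3] identified the sets of projections that determine a normal law, and the role of homogeneous polynomials is taken from [3]. Perturbations invisible to given projections are familiar in tomography [13]. These results show that a non-normal law can exist. The task here is to decide whether a *given* regression can detect one, and by how much. In linear prediction with $\ell^p$ norms, Knockaert [11] showed that fitted predictors may be unstable but have their roots in the disc of radius 2, and Cheng, Ross and Seco [2] studied the sharp radii. Theorem 5 is a counterpart with normal marginals that covers our whole class of measures.

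# 2 Partial Normality

We work in $\mathcal L^2$ over an atomless probability space, so every joint law with finite second moments can be realized. We write $N$ for a standard normal random variable (r.v.), $\varphi$ and $\Phi$ for its density and distribution function, and $\varphi_n$ for the standard normal density on $\mathbb R^n$. An r.v. is *standardized* if it has mean 0 and variance 1.

A deviation measure is a sublinear functional that is unchanged by adding constants, vanishes on constants, and is positive otherwise. Throughout,

*$\mathcal D$ is a finite, lower semicontinuous, distribution-based deviation measure,*

and $\mathcal D_0=\mathcal D(N)$. We use the following facts from [12, Theorems 1, 2, 4 and Proposition 4]. There is a closed, bounded, convex set $\mathcal G=1-\mathcal Q$ of mean-zero r.v.'s, with $\mathcal Q$ the risk envelope, such that

$$\mathcal D(Z)=\max_{G\in\mathcal G}E[GZ]. \tag{2}$$

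The maximizers form the subgradient set $\partial\mathcal D(Z)$. Coherency means that $G\le1$ for all $G\in\mathcal G$. Problem $(\mathcal P)$ has a solution, and

$$c \text{ solves }(\mathcal P)\iff E[GX]=0\ \text{ for some } G\in\partial\mathcal D(Y-c\cdot X). \tag{3}$$

For the deviation $\mathrm{CVaR}^\Delta_\alpha$, the envelope is $\{Q\mid 0\le Q\le\alpha^{-1},\ EQ=1\}$. The maximizing $Q$ are those with $1_{Z<q}\le\alpha Q\le 1_{Z\le q}$, where $q$ is an $\alpha$-quantile of $Z$. Consequently, if $EZ=0$,

$$\mathrm{CVaR}^\Delta_\alpha(Z)\le -q+\alpha^{-1}E(q-Z)_+\quad\text{for all } q, \tag{4}$$

with equality at an $\alpha$-quantile.

Convergence of laws will mean weak convergence together with convergence of second moments, which is convergence in the quadratic Wasserstein distance. By (2), $\mathcal D$ is Lipschitz on $\mathcal L^2$. Hence, when the laws of random vectors $V$ converge, the values $\mathcal D(\theta\cdot V)$ converge uniformly for bounded $\theta$.

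**Definition 1** (partial normality and its degree). *Let $\Theta$ be a nonempty set of nonzero vectors $(a,a_0)\in\mathbb R^n\times\mathbb R$. The vector $(X,Y)$ is $\Theta$-normal if its covariance matrix is nonsingular and $a\cdot X+a_0Y$ is normal for every $(a,a_0)\in\Theta$. The degree $m(\Theta)$ is the least degree of a nonzero homogeneous polynomial vanishing on $\Theta$, or $\infty$ if there is none.*

Normality of the individual variables has degree 2. The degree remains 2 if the regressors are also jointly normal. For $n=1$, the degree is the number of distinct lines through the origin that meet $\Theta$.

**Definition 2** (normal moment classes). *For $1\le k\le\infty$, let $\mathcal M_k$ consist of the laws on $\mathbb R$ with finite variance whose first $k$ moments exist and equal those of $N$. For finite $k$, let $\mathcal F_k$ consist of the everywhere positive densities $\varphi+F^{(k+1)}$ with $F\in C_c^\infty(\mathbb R)$.*

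**Proposition 1** (subgradients and changes of law).

(a) *Every $G\in\partial\mathcal D(Z)$ is comonotone with $Z$. If $Z$ has a continuous distribution, then $G=g(Z)$ with $g$ nondecreasing.*

(b) *Let $H\in C_c^\infty(\mathbb R)$, and suppose $f_s=\varphi+sH'$ is positive for $s$ in a compact interval. The value $\psi(s)$ of $\mathcal D$ on the law $f_s$ is Lipschitz in $s$. If $W$ has density $f_t$ and $g(W)\in\partial\mathcal D(W)$, then*

$$\psi(s)\ge\psi(t)-(s-t)\int gH+o(|s-t|). \tag{5}$$

**Proof.** For (a), the atomless space carries a copy $Z'$ of $Z$ that is comonotone with $G$; cf. [7, Appendix A.3]. Then $E[GZ']\le\mathcal D(Z')=E[GZ]$. By Hoeffding's covariance formula, only the comonotone coupling maximizes the covariance. Hence $G$ and $Z$ are comonotone, and the second assertion follows.

For (b), define $W_s$ by $(\Phi+sH)(W_s)=(\Phi+tH)(W)$. It has density $f_s$, and $\partial_sW_s=-H(W_s)/f_s(W_s)$ is uniformly bounded. This gives the Lipschitz property. Dominated convergence in the inequality $\psi(s)\ge\psi(t)+E[g(W)(W_s-W)]$ gives (5). $\square$

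**Proposition 2** (smooth approximation). *For finite $k$, $\mathcal F_k$ is a dense subset of $\mathcal M_k$.*

**Proof.** A function in $C_c^\infty$ has the form $F^{(k+1)}$ with $F\in C_c^\infty$ exactly when its moments of orders $0,\dots,k$ vanish. In particular, $\mathcal F_k\subset\mathcal M_k$.

Let $Z$ have a law in $\mathcal M_k$ and be independent of $N$. For small $\delta>0$, the r.v. $\sqrt{1-\delta^2}Z+\delta N$ has a nearby law in $\mathcal M_k$ with a smooth positive density $f$. Replace $f$ by $\varphi+\chi(f-\varphi)$, where $\chi\in C_c^\infty$ takes values in $[0,1]$ and equals 1 on $[-R,R]$. The errors in the moments of orders $0,\dots,k$ tend to 0 as $R\to\infty$. Cancel them with a combination of fixed functions in $C_c^\infty(-1,1)$ dual to $1,w,\dots,w^k$. For large $R$ the result is positive, lies in $\mathcal F_k$, and is close to $f$. $\square$

The next construction rests on the observation that, when $Y$ is nearly a linear function of $X$, the constraints from $\Theta$ impose little on the residual beyond finitely many moments.

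**Proposition 3** (invisible perturbations). *Let $p$ be a homogeneous polynomial of degree $l\ge2$ vanishing on $\Theta$, and suppose $p(-\beta,1)=1$. For $\Psi\in C_c^\infty(\mathbb R^n\times\mathbb R)$ put*

$$\rho_\varepsilon(x,w)=\varphi_n(x)\varphi(w)+p(\varepsilon\nabla_x-\beta\partial_w,\ \partial_w)\Psi(x,w), \tag{6}$$

*so that $\rho_0=\varphi_n\varphi+\partial_w^l\Psi$.*

(a) *If $\rho_0>0$, then $\rho_\varepsilon$ is a positive probability density for small $\varepsilon>0$, and these laws converge to $\rho_0$. If $(X,W)$ has density $\rho_\varepsilon$ and $Y=\beta\cdot X+\varepsilon W$, then $(X,Y)$ is $\Theta$-normal, each combination from $\Theta$ having the same law as when $\Psi=0$. If $l\ge3$, then $(X,W)$ has mean 0 and identity covariance, so $\beta$ is the classical coefficient vector.*

(b) *Given $\mu_+,\mu_-\in\mathcal M_{l-1}$, one can choose $\Psi$ so that $\rho_0$ is positive and arbitrarily close to the following law:*

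$$X\text{ has density }\varphi_n,\qquad W\text{ has conditional law }\mu_\pm\text{ given }X\text{ with }\pm X_1>0. \tag{7}$$

**Proof.** The difference $\rho_\varepsilon-\rho_0$ is $O(\varepsilon)$ and has fixed compact support. This yields positivity and convergence. The perturbation in (6) consists of derivatives of order $l$, so it has no effect on moments of order less than $l$.

Its Fourier transform at $(\xi,\omega)$ contains the factor $p(\varepsilon\xi-\beta\omega,\omega)$. The characteristic function of $a\cdot X+a_0Y$ at $s$ is obtained at $(\xi,\omega)=s(a+a_0\beta,\ \varepsilon a_0)$. There the factor equals $(s\varepsilon)^lp(a,a_0)$, which vanishes on $\Theta$. This proves (a).

For (b), approximate $\mu_\pm$ by $\varphi+F_\pm^{(l)}\in\mathcal F_{l-1}$ and take $\Psi=\sum_\pm\chi_\pm(x)\varphi_n(x)F_\pm(w)$. Here $\chi_\pm\in C_c^\infty$ take values in $[0,1]$, are supported in the half-spaces $\{\pm x_1>0\}$, and increase to their indicators. Every conditional density of $W$ under $\rho_0$ is then a convex combination of positive densities. $\square$

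In this construction, $c$ is a coefficient vector for $Y$ exactly when $c=\beta+\varepsilon b$ with $b$ a coefficient vector for $W$.

# 3 Reduction to Classical Regression

We say that $\Theta$ *suffices for* $\mathcal D$ if the classical coefficients solve $(\mathcal P)$ for every $\Theta$-normal $(X,Y)$.

**Theorem 1** (exact criterion). *Let $k=\max\{2,m(\Theta)-1\}$. Then $\Theta$ suffices for $\mathcal D$ if and only if $\mathcal D$ is constant on $\mathcal M_k$. In that case, the classical coefficients are the only solution for every $\Theta$-normal $(X,Y)$.*

**Proof.** Let $V=(X,Y)$ be $\Theta$-normal and centered. We claim that every standardized combination of its components has a law in $\mathcal M_k$. This is trivial for $k=2$. Otherwise $\Theta$ spans $\mathbb R^{n+1}$, so $V$ has all moments. Let $V'$ be centered and jointly normal with the same covariance. For $j<m(\Theta)$, the homogeneous polynomial $E(\theta\cdot V)^j-E(\theta\cdot V')^j$ vanishes on $\Theta$, hence identically. This proves the claim. If $\mathcal D$ is constant on $\mathcal M_k$, it follows that $\mathcal D(Y-c\cdot X)=\mathcal D_0\,\sigma(Y-c\cdot X)$ for all $c$.

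Conversely, suppose $\Theta$ suffices. Since $\mathcal M_\infty$ contains only the normal law, we may assume $k<\infty$. There is a homogeneous $p$ of degree $k+1$ that vanishes on $\Theta$ and is not a multiple of $a_0^{k+1}$. For $m(\Theta)\ge3$, a polynomial of least degree will do. For $m(\Theta)\le2$, multiply such a polynomial by a power of $a_1$. Because $p(\cdot,1)$ is nonconstant, we can choose $\beta$ and $j$, and rescale $p$, so that

$$p(-\beta,1)=1,\qquad \tau:=\frac{\partial p}{\partial a_j}(-\beta,1)\ne0.$$

Fix $\varphi+F^{(k+1)}\in\mathcal F_k$, and let $\psi(t)$ be the value of $\mathcal D$ on $f_t=\varphi+tF^{(k+1)}$ for $0\le t\le1$. Given $t\in(0,1)$, choose an even $\chi\in C_c^\infty(\mathbb R^n)$ with $0\le\chi\le1$ and $\int\chi\varphi_n=t$. Apply Proposition 3(a) to $\Psi=\chi(x)\varphi_n(x)F(w)$, for which $\rho_0=\varphi_n(x)f_{\chi(x)}(w)>0$. Integration by parts in $x$ gives the exact identities

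$$\int\rho_\varepsilon\,dx=f_t(w),\qquad \int x_j\,\rho_\varepsilon\,dx=-\varepsilon\tau t\,F^{(k)}(w). \tag{8}$$

Indeed, in the second integral the terms without $x$-derivatives vanish by evenness, and of the others only $\varepsilon\tau\,\partial_{x_j}\partial_w^k\Psi$ contributes.

By assumption $\beta$ solves $(\mathcal P)$. By (3) and Proposition 1(a), some $g(W)\in\partial\mathcal D(W)$ has $E[g(W)X_j]=0$. Then (8) gives $\int gF^{(k)}=0$, and (5) gives $\psi(s)\ge\psi(t)+o(|s-t|)$.

Thus $\psi'(t)=0$ wherever the derivative exists in $(0,1)$. Since $\psi$ is Lipschitz, $\psi(1)=\psi(0)=\mathcal D_0$. Proposition 2 extends this equality from $\mathcal F_k$ to $\mathcal M_k$. $\square$

**Corollary** (low degrees and coherent measures).

(a) *If $m(\Theta)\le4$, then $\Theta$ suffices for $\mathcal D$ if and only if $\mathcal D=\mathcal D_0\sigma$.*

(b) *If $\mathcal D$ is coherent, then $\Theta$ suffices for $\mathcal D$ if and only if $m(\Theta)=\infty$, in which case every $\Theta$-normal vector is jointly normal.*

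**Proof.** Constancy on $\mathcal M_2$ means $\mathcal D=\mathcal D_0\sigma$. For (a), it is therefore enough to show that $\mathcal M_3$ is dense in $\mathcal M_2$. Bounded standardized r.v.'s $Z$ are dense. Two-point laws can have any skewness, so there is an independent centered $B$ with variance $\delta^2$ and $EB^3=-EZ^3$. Then $(Z+B)/\sqrt{1+\delta^2}$ has a law in $\mathcal M_3$ and tends to $Z$ as $\delta\to0$.

For (b), the case $m(\Theta)=\infty$ is covered by the first part of the preceding proof. Suppose $\mathcal D$ is constant on $\mathcal M_k$ with $k<\infty$, and take $g(N)\in\partial\mathcal D(N)$. For any $F\in C_c^\infty$, the density $\varphi+sF^{(k+1)}$ lies in $\mathcal F_k$ for small $s$ of either sign. Hence (5) gives $\int gF^{(k)}=0$, so $g$ agrees almost everywhere with a polynomial. This polynomial is nondecreasing, and it is nonconstant because $E[g(N)N]=\mathcal D_0>0$. It is therefore unbounded above, whereas coherency requires $g\le1$. $\square$

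**Example 1** (degree 4 is the limit). *The measure $\mathcal D=\max\{\sigma,\ \frac13\mathrm{CVaR}^\Delta_{1/27}\}$ is not a multiple of $\sigma$, yet every $\Theta$ with $m(\Theta)\ge5$ suffices for it.*

**Detail.** On $\mathcal M_4$, Hölder's inequality gives $\mathrm{CVaR}^\Delta_{1/27}(Z)\le(27\,EZ^4)^{1/4}=3$, so $\mathcal D=1$ there. The standardized two-point r.v. equal to $-\sqrt{26}$ with probability $1/27$ has $\mathcal D=\sqrt{26}/3>1$. $\square$

For CVaR, the failure in part (b) of the corollary can be measured.

**Theorem 2** (sharp order of the discrepancy). *Fix $\alpha\in(0,1)$ and suppose $5\le m=m(\Theta)<\infty$. Let $\Delta_\alpha(\Theta)$ be the supremum of*

$$\sigma\big((c-\beta)\cdot X\big)\big/\sigma(Y-\beta\cdot X) \tag{9}$$

*over $\Theta$-normal $(X,Y)$, where $\beta$ is the classical coefficient vector and $c$ is any coefficient vector for $\mathrm{CVaR}_\alpha^\Delta$. There are positive constants $A_\alpha,B_\alpha$, independent of $n$ and $\Theta$, such that*

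$$A_\alpha\,m^{-1/2}\le\Delta_\alpha(\Theta)\le B_\alpha\,m^{-1/2}.$$

**Proof.** Write $\mathcal D=\mathrm{CVaR}^\Delta_\alpha$.

*Upper bound.* We need the classical fact that every law in $\mathcal M_{2j}$ has a distribution function within $O(j^{-1/2})$ of $\Phi$. By Taylor's formula, its characteristic function differs from $e^{-t^2/2}$ by at most $2(t^2/2)^j/j!$. With $T=\sqrt{j/e}$, this is at most $2^{1-j}(t/T)^{2j}$. Esseen's smoothing inequality [6, XVI.3] then bounds the uniform distance by $O(2^{-j}+T^{-1})$.

Center the variables and scale so that $W=Y-\beta\cdot X$ has variance 1. Put $U=(c-\beta)\cdot X$ and suppose $\Delta=\sigma(U)>0$. The r.v.'s

$$Z=\frac{W-U}{\sqrt{1+\Delta^2}},\qquad V=\frac{\Delta W+U/\Delta}{\sqrt{1+\Delta^2}}$$

are standardized and uncorrelated. By the proof of Theorem 1, their mixed moments of order less than $m$ are those of independent normals. Take $G=1-Q$ as in (3). Since $E[GU]=0$, we have $E[GV]=\Delta\,\mathcal D(Z)$.

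Let $E_\pm$ denote expectation under the probability densities $(1\pm V)^2/2$. Under both, $Z$ has a law in $\mathcal M_{m-3}$. Because $1_{Z<q}\le\alpha Q\le1_{Z\le q}$, it follows that $E_\pm[\alpha Q]=\Phi(q)+O(m^{-1/2})$. Hence

$$\Delta\,\mathcal D(Z)=\tfrac12(E_-Q-E_+Q)=O(\alpha^{-1}m^{-1/2}).$$

With $t=\frac12\min\{1,\alpha^{-1}-1\}$, the r.v. $t(\operatorname{sign}Z-E\operatorname{sign}Z)$ belongs to $\mathcal G$. Therefore $\mathcal D(Z)\ge tE|Z|\ge t/\sqrt3$, by Hölder's inequality and $EZ^4=3$. This proves the upper bound.

*Lower bound.* We use the duality between polynomial approximation and moment matching, as in [4]. Let $\Phi(q)=\alpha$, and let $\gamma$ be the distance in $L^1(\varphi)$ from $1_{w>q}$ to the polynomials of degree less than $m$. We first show that $\gamma\sqrt m$ is bounded below by a positive constant depending on $\alpha$. Since $\gamma$ is nonincreasing in $m$, large $m$ are enough.

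A best approximant $P$ has $\|P\|_1\le2$. Gaussian hypercontractivity gives $\|P\|_4\le3^{m/2}\|P\|_2$ [10, Chapter 5], and Hölder's inequality then gives $\|P\|_2\le2\cdot3^m$. Put $\omega=4\sqrt m$. The Hermite expansion of $e^{i\omega w}$ yields

$$|E[P(N)e^{i\omega N}]|\le\|P\|_2\Big(e^{-\omega^2}\sum_{j\le m}\frac{\omega^{2j}}{j!}\Big)^{1/2}\le2\,(3\sqrt2\,e^{-4})^m,$$

which is exponentially small. Integration by parts gives $|E[1_{N>q}e^{i\omega N}]|=\varphi(q)/\omega+O(\omega^{-2})$. The difference of these two quantities is at most $\gamma$, which proves the claim.

By the Hahn–Banach theorem, there is a function $h$ with $|h|\le1$, orthogonal to those polynomials, such that $E[h(N)1_{N>q}]=\gamma$. Consider the law (7) with $\mu_\pm=(1\pm h)\varphi\in\mathcal M_{m-1}$. Here $W$ is standard normal. Its subgradient $G=1-\alpha^{-1}1_{W<q}$ has $E[GX]=(\gamma',0,\dots,0)$, where $\gamma'=\sqrt{2/\pi}\,\gamma/\alpha$. Thus

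$$\mathcal D(W-b\cdot X)\ge\mathcal D(W)-\alpha\gamma'^2/4\qquad\text{when }|b|\le\alpha\gamma'/4.$$

The conditional densities of $W$ are at most 1, so (4) and Taylor's formula give

$$\mathcal D(W-tX_1)\le\mathcal D(W)-\gamma't+t^2/(2\alpha).$$

At $t=\alpha\gamma'$, the right side equals $\mathcal D(W)-\alpha\gamma'^2/2$. Hence every minimizer has $|b|>\alpha\gamma'/4$, both for this law and for all sufficiently close laws.

Apply Proposition 3 with a polynomial $p$ of degree $m$ and any $\beta$ for which $p(-\beta,1)\ne0$, after rescaling $p$. It gives a $\Theta$-normal vector for which (9) equals $|b|>\alpha\gamma'/4$. $\square$

# 4 Range of the Regression Coefficients

The counterexamples so far have a small residual variance. If the CVaR level may vary and $\Theta$ is finite, the covariance matrix can be prescribed as well.

For any random vector $V$, the function $\theta\mapsto\mathcal D(\theta\cdot V)/\mathcal D_0$ is nonnegative and sublinear, and it equals 1 wherever $\theta\cdot V$ is standard normal. The next theorem shows that, up to approximation, these are its only properties.

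**Theorem 3** (realization of sublinear functions). *Let $\theta_1,\dots,\theta_r$ be pairwise nonparallel unit vectors in $\mathbb R^{n+1}$. Let $h$ be a finite, nonnegative, sublinear function with $h(\pm\theta_i)=1$ for all $i$. For every $\epsilon>0$ and all sufficiently small $\alpha$, there is a random vector $V$ with the following properties:*

(a) *$V$ has mean 0 and identity covariance, and each $\theta_i\cdot V$ is standard normal;*

(b) *the law of $V$ is within $\epsilon$ of the standard normal law in total variation;*

(c) *$|z^{-1}\mathrm{CVaR}^\Delta_\alpha(\theta\cdot V)-h(\theta)|\le\epsilon|\theta|$ for all $\theta$, where $z=\sqrt{2\log(1/\alpha)}$.*

**Proof.** We obtain (c) for $-\theta\cdot V$, after which $V$ can be replaced by $-V$. Let $K$ be the compact convex set with support function $h$. Fix $\eta\in(0,1)$ and put $M=\sqrt z$. Constants below are independent of $\alpha$, and $o(1)$ refers to $\alpha\to0$. The $j$th *projection* of a measure is its image under $x\mapsto\theta_j\cdot x$.

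*Step 1: redirecting the tails.* Choose $u_i^\pm\in K$ with $\theta_i\cdot u_i^\pm=\pm1$, and put $v_i^\pm=(1-\eta)u_i^\pm\pm\eta\theta_i$. Then $\theta_i\cdot v_i^\pm=\pm1$, while $|\theta_j\cdot v_i^\pm|<1$ for $j\ne i$. Take a smooth $\zeta$ with values in $[0,1]$, equal to 0 on $[0,1]$ and to 1 on $[2,\infty)$. Define

$$\Gamma_i(t)=\big(1-\zeta(|t|/M)\big)\,t\theta_i+\zeta(|t|/M)\,|t|\,v_i^{\operatorname{sign}t}.$$

We have $\theta_i\cdot\Gamma_i(t)=t$, and $|\theta_j\cdot\Gamma_i(t)|\le\lambda_0|t|$ for $j\ne i$ with a constant $\lambda_0<1$. Each derivative of $\Gamma_i$ of positive order is bounded uniformly in $M\ge1$.

Writing $x=t\theta_i+y$ with $y\perp\theta_i$, let

$$C_i=\{x\mid |y|\le\delta|t|\},\qquad S_i(x)=\Gamma_i(t)+y.$$

Choose $\delta\in(0,\eta]$ so small that the cones $C_i$ meet only at 0 and $\lambda_0+\delta<1$. The bijection $S_i$ preserves volume and $\theta_i\cdot x$, and it is the identity on $B=\{|x|\le M\}$.

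Form a measure $\nu_1$ from the standard normal law by keeping the mass in $B$, moving the mass in $C_i\setminus B$ by $S_i$, and discarding the rest. The $j$th projection changes only through the removal of mass outside $B\cup C_j$ and the addition of the images $S_i(C_i\setminus B)$ for $i\ne j$.

In either case, the density involved at a point $x'$ is $\varphi_{n+1}(x)$ for a point $x$ satisfying

$$|x|>M,\qquad |x'|\le C|x|,\qquad |\theta_j\cdot x'|\le\lambda|x|,$$

where $\lambda=\max\{\lambda_0+\delta,\ (1+\delta^2)^{-1/2}\}<1$. It follows that $|x|^2\ge(\theta_j\cdot x')^2+c_0(M^2+|x'|^2)$ for some $c_0>0$. Integrating over hyperplanes, we find that each projection of $\nu_1$ has density $(1+o(1))\varphi(t)$, uniformly in $t$.

*Step 2: marking out $K$.* For each $v$ in a finite $\eta$-net of $K$, add mass $2\alpha$ spread uniformly over the unit ball centered at $(1-\eta)zv$. The projections of these additions have density $O(e^{-z^2/2})$ and are supported in $|t|\le(1-\eta)z+1$. They too are $o(1)\varphi(t)$.

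The total variation of all the changes so far, weighted by any fixed power of $|x|$, tends to 0. We can therefore restore the normal moments of orders $0,\dots,r+2$ by adding a polynomial with coefficients $o(1)$, restricted to the unit ball at the origin. Call the resulting measure $\nu$. It is nonnegative for small $\alpha$. Its $j$th projection has density $\varphi+e_j$, where $|e_j|\le o(1)\varphi$ and the moments of $e_j$ through order $r+2$ vanish.

*Step 3: making the projections exact.* Let $F_j$ be the $(r+2)$-fold primitive of $e_j$ from $-\infty$. By the vanishing moments, it is also the primitive from $+\infty$. Since $\int_{|t|}^\infty\varphi\le C\varphi(t)$, all derivatives of $F_j$ of orders $0,\dots,r+2$ are bounded by $o(1)\varphi$.

Let $b_j$ be a smooth probability density supported in the unit ball of $\theta_j^\perp$. For $i\ne j$, choose $u_{ij}\perp\theta_i$ with $u_{ij}\cdot\theta_j=1$. Using directional derivatives, put

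$$R_j(x)=\partial_{\theta_j}^3\prod_{i\ne j}\partial_{u_{ij}}\Big[F_j(\theta_j\cdot x)\,b_j\big(x-\Gamma_j(\theta_j\cdot x)\big)\Big].$$

Taking the $i$th projection turns $\partial_u$ into $(u\cdot\theta_i)\,d/dt$. Hence $R_j$ has $j$th projection $e_j$, and its other projections are 0. Its moments through order 2 vanish.

The function $R_j$ is supported in the tube $\{\Gamma_j(t)+y\mid y\perp\theta_j,\ |y|\le1\}$, where it is bounded by $o(1)\varphi(t)$. On that tube, the density of $\nu$ is at least a positive constant times $\varphi(t)$, because $t\theta_j+y\in B\cup C_j$ when $M$ is large. Consequently $\mu=\nu-\sum_jR_j\,dx$ satisfies $|\mu-\nu|\le o(1)\nu$. For small $\alpha$, it is a probability law with properties (a) and (b), and $\nu/2\le\mu\le2\nu$.

*Step 4: evaluating CVaR.* Let $V$ have law $\mu$, and let $|\theta|=1$. Each ball added around a net point has probability at least $\alpha$. Conditioning on the best one gives

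$$\mathrm{CVaR}^\Delta_\alpha(-\theta\cdot V)\ge(1-\eta)z\,(h(\theta)-\eta)-1.$$

For the reverse bound, put $H=h(\theta)+2\eta$. On $C_i$ we have $\theta\cdot S_i(x)\le H|t|+CM$, with $C\ge1$. Neither $B$ nor the added balls contain points where $\theta\cdot x>Hz+CM$. Thus (4) gives

$$\mathrm{CVaR}^\Delta_\alpha(-\theta\cdot V)\le Hz+CM+2rH\alpha^{-1}E(|N|-z)_+=Hz+o(z).$$

Both bounds are uniform in $\theta$. Taking first $\eta$ and then $\alpha$ small proves (c). $\square$

**Theorem 4** (exact range under normal marginals). *Suppose $X_1,\dots,X_n,Y$ are each standard normal. For every $\mathcal D$, every regression coefficient vector satisfies (1).*

*Conversely, let $c$ satisfy (1), let $\Sigma$ be any nonsingular correlation matrix of order $n+1$, and let $\epsilon>0$. For all sufficiently small $\alpha$, there is $(X,Y)$ with standard normal marginals and correlation matrix $\Sigma$ whose $\mathrm{CVaR}^\Delta_\alpha$ coefficient vectors all lie within $\epsilon$ of $c$. Its law can be taken within $\epsilon$ of the jointly normal law in total variation.*

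**Proof.** An optimal residual $Z=Y-c\cdot X$ has $\mathcal D(Z)\le\mathcal D(Y)=\mathcal D_0$. Applying sublinearity to

$$-c_jX_j=Z-Y+\sum_{l\ne j}c_lX_l$$

gives (1).

For the converse, a small change in $c$ allows us to assume that $c\ne0$ and that the inequalities (1) are strict. Each facet of the cube $[-1,1]^{n+1}$ then contains a point $(x,y)$ with $y-c\cdot x<1$. On the facets $x_j=\pm1$, the minimum of $y-c\cdot x$ is at most $-1+|c_j|-\sum_{l\ne j}|c_l|$. On the facets $y=\pm1$, it is at most $1-\sum_l|c_l|$. For $s\in(0,1)$ close to 1, the set

$$K=\{(x,y)\in[-1,1]^{n+1}\mid y-c\cdot x\le s\}$$

therefore contains 0 and meets every facet. Its support function $h$ is nonnegative and equals 1 at all signed coordinate vectors.

We have $h(-c,1)=s$. Since $K$ contains $(x,s+c\cdot x)$ for all small $x$, we also have $h(-c',1)>s$ for $c'\ne c$.

Apply Theorem 3 to $\theta\mapsto h(\Sigma^{-1/2}\theta)$, with the columns of $\Sigma^{1/2}$ as the $\theta_i$, and put $(X,Y)=\Sigma^{1/2}V$. If the approximation is close enough, the objective in $(\mathcal P)$ is larger on the whole sphere $|c'-c|=\epsilon$ than at $c$. By convexity, all its minimizers lie inside that sphere. $\square$

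With two or more regressors, the coefficients can thus be arbitrarily large even when all the variables are uncorrelated. With one regressor, they can come arbitrarily close to any point of $[-2,2]$. To see what a fixed measure can do, let $\kappa(\mathcal D)$ be the supremum of $|c|$ over all pairs $X,Y$ of standard normal r.v.'s and all their regression slopes $c$ with respect to $\mathcal D$.

**Theorem 5** (regression to the mean). *If $\mathcal D$ is a multiple of $\sigma$, then $\kappa(\mathcal D)=1$. Otherwise*

$$1<\kappa(\mathcal D)<2,$$

*and there are standard normal $X,Y$ all of whose regression slopes exceed 1. Neither bound can be improved uniformly in $\mathcal D$.*

**Proof.** The first assertion is classical. Suppose $\mathcal D$ is not a multiple of $\sigma$.

*Lower bound.* By continuity, there are standardized $Z_0,Z_1$ with continuous distributions and $\mathcal D(Z_1)<\mathcal D(Z_0)$. Realize them independently, together with a further independent normal $N$ and an independent uniform r.v. Put $W_t=Z_0\cos t+Z_1\sin t$.

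If $\partial\mathcal D(W_t)$ meets the span of 1 and $W_t$, the common element must be $\mathcal D(W_t)W_t$. In that case (2) gives $\mathcal D(W_s)\ge\mathcal D(W_t)\cos(s-t)$ for all $s$. If this held for every $t$, we would have $\mathcal D(Z_1)\ge\mathcal D(Z_0)\cos^j(\pi/(2j))$ for all $j$. Letting $j\to\infty$ gives a contradiction. Hence, for some $W=W_t$, the set $\partial\mathcal D(W)$ misses that span.

This set is convex and weakly compact, and it consists of functions of $W$. Strict separation in $L^2$ of the law $\mu$ of $W$ yields $h$ with

$$E[h(W)]=E[Wh(W)]=0,\qquad \inf_{G\in\partial\mathcal D(W)}E[Gh(W)]>0.$$

Bounded functions are dense in the subspace defined by the two equations, because it is closed and has finite codimension. After approximation and scaling, we may assume $|h|\le1$.

Use the uniform r.v. to generate a sign $\xi$ with $E[\xi\mid W]=h(W)$, and set $X=\xi|N|$. Then $(X,W)$ has the law (7), with $\mu_\pm=(1\pm h)\mu\in\mathcal M_1$. Moreover $E[GX]>0$ for every $G\in\partial\mathcal D(W)$. By (3), zero does not minimize $\mathcal D(W-bX)$, and by (2) negative $b$ do worse than zero. There are therefore $0<b_0<b_1$ with

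$$\mathcal D(W-b_1X)<\mathcal D(W-b_0X).$$

This inequality persists for nearby laws, and by convexity it forces all minimizers to exceed $b_0$.

Apply Proposition 3 with $\Theta=\{(1,0),(0,1)\}$, $p(a,a_0)=-aa_0$ and $\beta=1$. For small $\varepsilon$, we obtain standard normal r.v.'s $X$ and $(X+\varepsilon W)/\sqrt{1+\varepsilon^2}$ whose slopes all exceed

$$(1+\varepsilon b_0)\big/\sqrt{1+\varepsilon^2}>1.$$

*Upper bound.* Theorem 4 gives $\kappa(\mathcal D)\le2$. The laws with standard normal marginals form a compact set, and limits of minimizers are minimizers, so the supremum is attained. Since $X$ can be replaced by $-X$, it remains to exclude $c=2$.

Suppose $Z=Y-2X$ is optimal. Then

$$2\mathcal D_0=\mathcal D(-2X)\le\mathcal D(Z)+\mathcal D(-Y)\le2\mathcal D_0,$$

so equality holds throughout. Any $G'\in\partial\mathcal D(-X)$ therefore belongs to $\partial\mathcal D(-Y)$. By Proposition 1(a), this nonconstant r.v. is a nonincreasing function of $X$ and also of $Y$. A nontrivial level set gives $\{X<a\}=\{Y<a\}$ almost surely, for some real $a$.

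Next take $G\in\partial\mathcal D(Z)$ with $E[GX]=0$. Then $E[GY]=\mathcal D_0$, so $G\in\partial\mathcal D(Y)$. A nontrivial level set of $G$ gives real $b,q$ such that $Z\ge q$ on $\{Y>b\}$ and $Z\le q$ on $\{Y<b\}$.

If $b\ge a$, then $Y\le2X+q$ on $\{X<a\}$. This implies $\Phi(x)\le\Phi(2x+q)$ for all $x<a$, which fails for sufficiently negative $x$. If $b<a$, then $Y\ge2X+q$ on $\{X>a\}$, and the upper tails give the same contradiction.

*Sharpness.* Theorem 4 shows that $\kappa(\mathrm{CVaR}^\Delta_\alpha)\to2$ as $\alpha\to0$. At the other end, take $\mathcal D\le\sigma$ not proportional to $\sigma$. A slope $c$ for $\sigma+\delta\mathcal D$ satisfies $\sigma(Y-cX)\le(1+\delta)\sigma(Y-\beta X)$, where $\beta$ is the correlation. Hence $(c-\beta)^2\le(1+\delta)^2-1$, and $\kappa(\sigma+\delta\mathcal D)\to1$ as $\delta\to0$. $\square$

The constant can be computed for $\mathrm{CVaR}^\Delta_{1/2}(Z)=\min_qE|Z-q|$, whose slopes are those of least absolute error, or median, regression [1].

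**Example 2** (the exact constant for median regression). *The value $\kappa(\mathrm{CVaR}^\Delta_{1/2})$ is the unique root $c_*=1.715\ldots$ in $(1,\infty)$ of*

$$J(c):=(1-c^{-2})\,c^{-1/(c^2-1)}=\tfrac12.$$

**Detail.** Both factors of $J$ increase, and $J$ runs from 0 to 1, so the root is unique. For $c>1$, let $s=c\sqrt{2\log c/(c^2-1)}$. The density of $cN$ is below $\varphi$ exactly on $(-s,s)$. Put $k(u)=|u|$ for $|u|\le s$, and $k(u)=-|u|$ otherwise. With $\bar k=E\,k(cN)$, direct integration gives

$$4\varphi(s)+\bar k=2c\,\varphi(0)\,\big(1-2J(c)\big). \tag{10}$$

Suppose $c>c_*$ is a slope. Put $U=cX+q$, where $q$ is a median of $Y-cX$. By (3), there is $G$ with $|G|\le1$ and $E[GU]=0$, equal to $\operatorname{sign}(Y-U)$ where $Y\ne U$. Pointwise,

$$GU\le2|Y|\,1_{|Y|>s}+k(U). \tag{11}$$

Indeed, if $|Y|\ge|U|$, the right side is at least $|U|$. If $|Y|<|U|$, the left side equals $-|U|$. Taking expectations gives $0\le4\varphi(s)+E\,k(U)$.

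By (10), $\bar k<0$. Hence $k-\bar k$ changes sign once on $[0,\infty)$, from positive to negative. The density of $|U|$ relative to that of $|cN|$ is proportional to the nondecreasing function $\cosh(qu/c^2)$. It follows that $E\,k(U)\le\bar k$, which contradicts the negativity of (10). Slopes below $-c_*$ are excluded by reversing $X$.

For $c=c_*$, take a maximal coupling of $|U|$, distributed as $|cN|$, and $|Y|$, distributed as $|N|$. Either the two are equal or $|Y|<s<|U|$. Give them a common independent fair sign, and set $X=U/c$.

Let $G=\operatorname{sign}U$ where $Y=U$, and $G=-\operatorname{sign}U$ elsewhere. Then $EG=0$ and $G\in\partial\mathrm{CVaR}^\Delta_{1/2}(Y-U)$. Equality holds in (11), so (10) gives $E[GX]=0$. By (3), $c_*$ is a slope. $\square$

# 5 Conclusions

For finite, lower semicontinuous, distribution-based deviation measures, the reduction to classical regression in [12] has been carried as far as assumptions on the normality of prescribed linear combinations allow. Such assumptions act only through the moments they determine. For coherent measures, no finite number of moments is enough, and for CVaR the remaining discrepancy decreases only as the inverse square root of that number.

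Under normal marginals alone, the correlation matrix places no restriction on the closure of the set of possible coefficients, provided it is nonsingular. Even the property that a fitted slope shrinks toward the mean belongs to least squares alone.

Two questions are left open. The criterion in Theorem 1 concerns all nonsingular covariance matrices at once, and its counterpart for one prescribed matrix has not been found. The value of $\kappa(\mathrm{CVaR}^\Delta_\alpha)$ has been determined only at $\alpha=1/2$ and in the limit $\alpha\to0$.
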